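\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{setting}{Setting}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}

\begin{document}

\title{The power cost of sampling permutations in HSIC and dHSIC tests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An independence test based on HSIC, or on its $d$-variable extension dHSIC, is run in practice with $B$ random permutations in place of all of them. Rindt, Sejdinovic and Steinsaltz proved that this test is consistent, and left open how $B$ should be chosen. We determine how much power is lost, in large samples and uniformly over alternatives. If the test using all permutations has level $\alpha$ and type 2 error $\gamma$, the loss is at most $C_\alpha/(B\gamma^3)$, whatever the kernels, the marginals and the number of variables. Over all $\gamma$ the worst loss is $(c_\alpha+o(1))B^{-1/4}$ with an explicit $c_\alpha$, so the classical bound of order $B^{-1/2}$ fails for HSIC. For given marginals we find the worst loss exactly, and obtain a rule that selects the smallest sufficient $B$ from the data while keeping the type 1 error rate correct. We also prove a sharp inequality for the $p$-value: under no alternative is $-2\log p$ asymptotically more concentrated than a $\chi^2_1$ variable. These results need the marginals to converge. Without that, the loss can be about $1/2$ however large $B$ is.
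\end{abstract}

\section{Introduction}

The Hilbert--Schmidt Independence Criterion (HSIC) \cite{gretton} and its extension dHSIC \cite{pfister} are standard statistics for testing independence and joint independence. They are usually calibrated by permutation. Since the permutations cannot be enumerated, one draws $B$ of them at random, and the computing time is proportional to $B$.

In \cite{rss}, Rindt, Sejdinovic and Steinsaltz showed that the test of level $\alpha$ is consistent as soon as $B\ge 1/\alpha-1$. They then asked which $B$ one should use, and reached no definite answer. They observed that the effect of $B$ on power is governed by the law of $p_D$, the $p$-value computed from all permutations, and that this law is hard to describe. In their simulation with i.i.d.\ data, $B$ made no visible difference. Finding it difficult to construct a distribution under which $p_D$ concentrates near $\alpha$, they used a nonrandom dataset to display an effect.

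The contribution of this work is to answer their question. Call the power of the test using all permutations, minus that of the test using $B$, the \emph{loss}. We let the sample size grow and let the alternative vary with it in any way, provided the marginals converge and at least two of the limits are nondegenerate.
\begin{enumerate}
\item If the test using all permutations has limiting type 2 error $\gamma$, the loss is at most $C_\alpha/(B\gamma^3)$. For fixed $\gamma\in(0,1-\alpha)$ it is recovered by multiplying the sample size by $1+O(1/B)$. The constants do not depend on the kernels, on $d$, on the marginals or on the alternative (Theorem \ref{thm:fast}).
\item Over all values of $\gamma$ the worst loss is $(c_\alpha+o(1))B^{-1/4}$ (Theorem \ref{thm:worst}). At $\alpha=0.05$ the constant is about $0.89$. For $B=999$ the leading term is $0.16$, whereas the classical bound of \cite{dwass,jockel} would give about $0.055$.
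\item For given marginals, not all finitely supported, the worst loss is an explicit functional of the null distribution (Theorem \ref{thm:exact}). A small pilot computation therefore finds the smallest $B$ that meets a given tolerance against every alternative (Theorem \ref{thm:rule}).
\end{enumerate}
Theorem \ref{thm:anti} explains the difficulty met in \cite{rss}: it gives the sharp limit on how far $p_D$ can concentrate. The distribution sought there does exist if the marginals may spread out as the sample grows, and we construct it in Theorem \ref{thm:counter}.

\section{Background}

\subsection{dHSIC}

\begin{setting}
For $j=1,\dots,d$, let $k^j$ be a continuous kernel on a Polish space $\mathcal X^j$, with $k^j(x,x)\le1$. Let $k=k^1\otimes\dots\otimes k^d$, with reproducing kernel Hilbert space $\mathcal H$. We assume that $k$ is characteristic, that is, that $P\mapsto\mu(P)=\int k(x,\cdot)\,P(dx)$ is injective on probability measures.
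\end{setting}

This setting is in force throughout. It covers $c_0$-universal kernels such as the Gaussian \cite{szabo}. If $P$ has marginals $P^j$ and $Q=P^1\times\dots\times P^d$, then $\mathrm{dHSIC}(P)=\|\mu(P)-\mu(Q)\|^2$. HSIC is the case $d=2$. We view an i.i.d.\ sample $D=(X_1,\dots,X_n)$ as an array with $n$ rows and $d$ columns. With $\hat P$ its empirical distribution, the test statistic is
\[
T(D)=n\,\mathrm{dHSIC}(\hat P).
\]
Write $\mu^j$ for the embedding of $P^j$ with respect to $k^j$, and put
\begin{equation}\label{eq:xi}
\xi(x)=k(x,\cdot)-\mu(Q)-\sum_{j=1}^d\mu^1\otimes\dots\otimes\bigl(k^j(x^j,\cdot)-\mu^j\bigr)\otimes\dots\otimes\mu^d .
\end{equation}
This map is bounded and continuous, and $\E_Q[\xi(X)\mid X^j]=0$ for every $j$. Let $\Sigma$ be its covariance operator under $Q$.

Suppose $u(x)=u_1(x^i)u_2(x^j)$, where $i\neq j$ and $u_1,u_2$ are bounded, centred and not a.s.\ zero. For small $\epsilon>0$, the measure $(1+\epsilon u)Q$ is a distribution different from $Q$ with the same marginals. Hence
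\begin{equation}\label{eq:inj}
\int u\,\xi\,dQ=\int u(x)k(x,\cdot)\,Q(dx)\neq0 .
\end{equation}
In particular $\Sigma\ne0$ when at least two marginals are not point masses.

\subsection{Gaussian quadratic forms}

Let $G\neq0$ be a centred Gaussian element of a separable Hilbert space, with covariance eigenvalues $\lambda_1\ge\lambda_2\ge\dots\ge0$. Then $W=\|G\|^2=\sum_i\lambda_iZ_i^2$ with $Z_i$ independent standard normal. The distribution function $F$ of $W$ has a density $f$ and is strictly increasing on $(0,\infty)$. We write $\bar F=1-F$ and
\[
q(u)=\inf\{t:F(t)\ge1-u\},\qquad 0<u<1 .
\]
For the $\chi^2_1$ law these objects are denoted $F_1,f_1,q_1$. Given a vector $h$ and a number $c\ge0$, put
\[
H_\theta(t)=\PP\bigl(\|G+\theta h\|^2+\theta^2c\le t\bigr),\qquad H=H_1 .
\]
Note that $H_0=F$. We call $(F,H)$ a \emph{Gaussian pair}.

\begin{lemma}[Structure of a Gaussian pair]\label{lem:pair}
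There is a random variable $S\ge0$ with $H(t)=\E F(t-S)$ for all $t$. The function $(\theta,t)\mapsto H_\theta(t)$ is log-concave, and it is nonincreasing in $\theta\ge0$.
\end{lemma}

\begin{proof}
A noncentral variable $(Z+b)^2$ has the law of $Z^2+\chi^2_{2N}$, where the two terms are independent and $N$ is Poisson with mean $b^2/2$. Apply this in each eigendirection with $\lambda_i>0$. The remaining directions add a nonnegative constant. This gives $S$, which is finite because $\E S=\|h\|^2+c$.

The set $\{(g,\theta,t):\|g+\theta h\|^2+\theta^2c\le t\}$ is convex and Gaussian measures are log-concave \cite{borell}, so $H_\theta(t)$ is log-concave. It is even in $\theta$, which gives the monotonicity.
\end{proof}

We use three further published results.
\begin{enumerate}
\item[(R1)] Self-decomposable laws are unimodal \cite{yamazato}. This class contains the gamma laws and is closed under reflection, convolution and weak limits. So $\sum_i a_iZ_i^2$ is unimodal whenever the real numbers $a_i$ are absolutely summable.
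\item[(R2)] If $W$ has characteristic function $\varphi$, then $\PP(t\le W\le t+x)\le Cx\int_0^{1/x}|\varphi(s)|\,ds$ for all $t$ and $x>0$, with $C$ absolute \cite{esseen}. In our case $|\varphi(s)|=\prod_i(1+4\lambda_i^2s^2)^{-1/4}$.
\item[(R3)] Consider $O(n)$ uniformly bounded centred variables with a dependency graph of bounded degree. If their sum divided by $\sqrt n$ has variance tending to $\sigma^2$, then it converges in law to $N(0,\sigma^2)$ \cite{janson}.
\end{enumerate}

\section{Two permutation tests and their power}

Let $\psi D$ be the array obtained by permuting the columns of $D$ independently and uniformly. Holding the first column fixed, as in \cite{rss}, gives the same tests, because $T$ does not depend on the order of the rows. Ties are broken conservatively.

\begin{definition}[The full test and the sampled test]
The full test rejects if $p_D=\PP(T(\psi D)\ge T(D)\mid D)\le\alpha$. The sampled test draws independent copies $\psi_1,\dots,\psi_B$ of $\psi$ and rejects if
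\[
1+\#\{b:T(\psi_bD)\ge T(D)\}\le\alpha(B+1).
\]
Their powers on $n$ observations from $P$ are $\pi_{n,\infty}(P)$ and $\pi_{n,B}(P)$. The loss is $L_{n,B}(P)=\pi_{n,\infty}(P)-\pi_{n,B}(P)$.
\end{definition}

We fix a rational $\alpha\in(0,1)$ and consider only those $B$ for which $m=\alpha(B+1)$ is an integer, so that no level is lost to rounding. Let $U$ be the $m$-th smallest of $B$ independent uniform variables, independent of $D$. Given $D$, the count in the definition is $\mathrm{Binom}(B,p_D)$. Therefore
\begin{equation}\label{eq:beta}
\pi_{n,\infty}(P)=\PP(p_D\le\alpha),\qquad \pi_{n,B}(P)=\PP(p_D\le U).
\end{equation}
The variable $U$ is $\mathrm{Beta}(m,B+1-m)$, with mean $\alpha$ and variance $\alpha(1-\alpha)/(B+2)$. As $B\to\infty$, the variable $\sqrt B(U-\alpha)$ converges to $N(0,\alpha(1-\alpha))$ with all its moments.

\begin{definition}[Regular sequence]
A sequence of distributions $P_n$ is regular if each marginal $P_n^j$ converges weakly to some $P^j$, and at least two of the $P^j$ are not point masses. The objects $Q$, $\xi$, $\Sigma$ then refer to these limits, and $F$ is the distribution function of $\|G\|^2$ for $G\sim N(0,\Sigma)$.
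\end{definition}

Nothing is assumed about the dependence between the coordinates. By a subsequence argument, an asymptotic bound valid for all regular sequences holds uniformly over all $P$ whose marginals lie in given weakly compact sets of nondegenerate laws.

\section{Relevant work on the number of permutations}

The study of the loss goes back to Dwass \cite{dwass}. Formula (\ref{eq:beta}) is used by J\"ockel \cite{jockel}, who shows that if $u\mapsto\PP(p_D\le u)$ is concave, then the loss is at most
\[
\frac{\E(\alpha-U)_+}{\alpha}\sim\sqrt{\frac{1-\alpha}{2\pi\alpha B}} .
\]
Concavity holds for likelihood ratio tests of simple hypotheses. Theorem \ref{thm:worst} shows that for HSIC both the assumption and the conclusion can fail. For a single smooth power curve, a Taylor expansion of (\ref{eq:beta}) gives a loss of order $1/B$; see \cite{hall,boos}. The constant then depends on the curve, and our task is to control it over all the curves that dHSIC can produce.

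In the recent literature, \cite{kbw} proves minimax rates for full permutation tests, and \cite{cheap} obtains such rates with a fixed number of sampled permutations. These results hold up to constant factors in the signal, so they do not measure the loss. The paper \cite{cha} studies the sawtooth in power caused by rounding $\alpha(B+1)$, an effect we have excluded.

Theorem \ref{thm:limit} is of a familiar kind; see \cite{romano,albert} for other independence statistics. Its proof uses the two-permutation criterion of \cite{hoeffding} and the observation of \cite{rss} that almost all permuted rows draw on distinct observations. Anti-concentration of Gaussian quadratic forms on their own scale is studied in \cite{carbery,gotze}. Theorem \ref{thm:anti} works on the scale of the $p$-value, where the bound becomes free of the spectrum and sharp. A different extremal property of $\chi_1^2$ among quadratic forms, also proved with the help of unimodality, is due to \cite{szekely}.

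\section{The limit law of the $p$-value}

For a regular sequence, let $Q_n$ be the product of the marginals of $P_n$ and put $h_n=\sqrt n\,(\mu(P_n)-\mu(Q_n))$. Thus $\|h_n\|^2=n\,\mathrm{dHSIC}(P_n)$.

\begin{theorem}[Limit law of $p_D$]\label{thm:limit}
Let $(P_n)$ be regular and let $D$ be a sample of size $n$ from $P_n$. The following hold, also along subsequences.
\begin{enumerate}
\item[(a)] $\sup_t|\PP(T(\psi D)\le t\mid D)-F(t)|\to0$ in probability.
\item[(b)] If $\|h_n\|\to\infty$, then $p_D\to0$ in probability.
\item[(c)] If $h_n\to h$ weakly in $\mathcal H$ and $\|h_n\|^2\to\|h\|^2+c$, then $p_D$ converges in law to $\bar F(\|G+h\|^2+c)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\xi_n$ be the map (\ref{eq:xi}) built from $Q_n$. The embeddings of the marginals converge in norm, so $\xi_n\to\xi$ uniformly. The embedding of each $\hat P^j$ differs from that of $P_n^j$ by $O_{\PP}(n^{-1/2})$. Expanding their tensor product gives
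\begin{equation}\label{eq:lin}
T(D)=\Bigl\|n^{-1/2}\sum_{i=1}^n\xi_n(X_i)+R_n\Bigr\|^2,\qquad \|R_n\|=O_{\PP}(n^{-1/2}).
\end{equation}
The remainder depends only on the empirical marginals, so (\ref{eq:lin}) holds for $\psi D$ with the same $R_n$.

(a) Let $\psi,\psi'$ be independent, and consider the $2n$ rows of $\psi D$ and $\psi'D$. The entries of each come from $d$ rows of $D$, which we call its sources. Call a permuted row \emph{good} if its sources are distinct and it shares at most one source with each other permuted row. A given row has a repeated source with probability $O(1/n)$, and two given rows share two sources with probability $O(1/n^2)$. So the expected number of rows that are not good is $O(1)$. We may therefore condition on permutations with at most $n^{1/4}$ such rows, and delete their terms from (\ref{eq:lin}).

A good row has law $Q_n$. Two good rows with a common source are independent given that source. Moreover, $\xi_n$ has conditional mean zero at each of them, because $\E_{Q_n}[\xi_n(X)\mid X^j]=0$. The remaining terms are thus centred and uncorrelated. Their dependency graph has degree at most $2d^2$.

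By (R3), the finite-dimensional projections of the two normalised sums converge jointly to those of $(G,G')$, where $G'$ is an independent copy of $G$. Let $\Pi_l$ project onto the orthogonal complement of the first $l$ vectors of an orthonormal basis. The image of either sum under $\Pi_l$ has second moment at most $\E_{Q_n}\|\Pi_l\xi_n\|^2$. This tends to $\E_Q\|\Pi_l\xi\|^2$, which is small for large $l$. Hence $(T(\psi D),T(\psi'D))$ converges in law to $(\|G\|^2,\|G'\|^2)$.

It follows that the first two moments of $\PP(T(\psi D)\le t\mid D)$ tend to $F(t)$ and $F(t)^2$. This gives convergence in probability for each $t$, and it is uniform because $F$ is continuous. In particular $p_D=\bar F(T(D))+o_{\PP}(1)$.

(b) The normalised sum in (\ref{eq:lin}) equals $h_n+G_n$, where $G_n$ is centred and $\E\|G_n\|^2$ is bounded. So $T(D)\to\infty$ in probability.

(c) The sequence $(P_n)$ is tight because its marginals are. Since $h_n$ is bounded, every limit point has embedding $\mu(Q)$, so $P_n\to Q$ weakly. By Skorokhod's theorem we can couple $X^{(n)}\sim P_n$ with $X\sim Q$ so that $\E\|\xi_n(X^{(n)})-\xi(X)\|^2\to0$. Taking independent copies of this coupling, the central limit theorem in $\mathcal H$ gives $G_n\to G$ in law. Finally, $g_n\to g$ in norm implies $\|g_n+h_n\|^2\to\|g+h\|^2+c$. The extended continuous mapping theorem completes the proof.
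\end{proof}

For a fixed alternative, part (b) is the consistency theorem of \cite{rss} in our setting. Bounded sets in $\mathcal H$ are weakly sequentially precompact, so every subsequence has a further subsequence to which (b) or (c) applies. In case (b) both powers tend to $1$. In case (c), by (\ref{eq:beta}), there is a Gaussian pair with
\begin{equation}\label{eq:powers}
1-\pi_{n,\infty}(P_n)\to H(q(\alpha)),\qquad 1-\pi_{n,B}(P_n)\to\E H(q(U)).
\end{equation}
The number $c$ represents dependence in directions where the noise is vanishingly small. It shifts the statistic without adding variance. Such alternatives will turn out to be the worst ones, and we next check that they occur.

\begin{lemma}[Pure shifts occur]\label{lem:shift}
(a) Suppose one marginal $P^j$ has infinite support and another is not a point mass. Then $\Sigma$ has infinite rank. For every $c\ge0$ there are $P_n$ with exactly these marginals for which Theorem \ref{thm:limit}(c) holds with $h=0$, so that $H(t)=F(t-c)$.

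(b) If $\mathcal X^1$ and $\mathcal X^2$ are infinite, such marginals can be chosen so that $F$, after rescaling, is arbitrarily close to $F_1$.
\end{lemma}

\begin{proof}
(a) In (\ref{eq:inj}), fix $u_2$ and let $u_1$ range over the bounded centred functions of the coordinate with infinite support. The integral is then an injective linear map on an infinite-dimensional space. So there are functions $u^{(l)}$ whose images $e_l$ are orthonormal. These lie in the closure of the range of $\Sigma$, as $\xi$ does almost surely. Take $P_n=(1+\sqrt{c/n}\,u^{(l_n)})Q$, where $l_n\to\infty$ slowly enough that the density is eventually nonnegative. Then $h_n=\sqrt c\,e_{l_n}$.

(b) If $P^1,P^2$ are two-point laws and the other marginals are point masses, then $\Sigma$ has rank one. Replace $P^1$ by $(1-\eta)P^1+\eta\nu$, where $\nu$ has infinite support. As $\eta\to0$ the covariance converges in trace norm. So $\lambda_1$ has a positive limit and $\sum_{i\ge2}\lambda_i\to0$.
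\end{proof}

\section{Anti-concentration of the $p$-value}

Under the null hypothesis $-2\log p_D$ is asymptotically $\chi^2_2$. We now show that, under any alternative, it falls in a given interval of length $x$ with limiting probability at most $\PP(\chi_1^2\le x)$.

\begin{theorem}[Sharp anti-concentration]\label{thm:anti}
Let $0<u<v<1$. Every Gaussian pair satisfies
\begin{equation}\label{eq:anti}
H(q(u))-H(q(v))\le F_1\bigl(2\log(v/u)\bigr).
\end{equation}
Consequently $\limsup_n\PP(u<p_D\le v)\le F_1(2\log(v/u))$ along every regular sequence. If $\mathcal X^1,\mathcal X^2$ are infinite, no smaller function of $v/u$ has this property.
\end{theorem}

\begin{proof}
Rescale so that $\lambda_1=1$. Put $t_0=q(v)$, $\delta=q(u)-q(v)$ and $r=\log(v/u)$. By Lemma \ref{lem:pair} it suffices to prove
\[
F(t+\delta)-F(t)\le F_1(2r)\qquad\text{for all }t\le t_0 .
\]
Suppose first that $\delta\le2r$. Condition on $Z_2,Z_3,\dots$. Since $f_1$ is decreasing on $(0,\infty)$, we get $F(t+\delta)-F(t)\le F_1(\delta)\le F_1(2r)$.

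Suppose now that $\delta>2r$, and take $\beta\in(r/\delta,1/2)$. The tilted density $e^{\beta s}f(s)/\E e^{\beta W}$ is that of $\tilde W=\sum_i\lambda_i(1-2\beta\lambda_i)^{-1}Z_i^2$. Let $E$ be an independent exponential variable with rate $\beta$. The density of $\tilde W-E$ at $t$ is proportional to
\[
\int_t^\infty e^{-\beta(s-t)}e^{\beta s}f(s)\,ds=e^{\beta t}\bar F(t)=:g(t).
\]
Since $E$ is a multiple of $\chi_2^2$, (R1) shows that the continuous function $g$ is first nondecreasing and then nonincreasing.

We have $g(t_0+\delta)=e^{\beta\delta-r}g(t_0)>g(t_0)$. So $g$ is nondecreasing on $(-\infty,t_0]$, and $g\ge g(t_0)$ on $[t_0,t_0+\delta]$. Hence $g(t+\delta)\ge g(t)$ for every $t\le t_0$. This says that $\bar F(t+\delta)\ge e^{-\beta\delta}\bar F(t)$. Letting $\beta$ decrease to $r/\delta$, we find
\[
F(t+\delta)-F(t)\le1-e^{-r}=\PP(\chi^2_2\le2r)\le F_1(2r).
\]
This proves (\ref{eq:anti}). The statement about $p_D$ follows from Theorem \ref{thm:limit}.

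For sharpness take $H(t)=F(t-q(v))$. The left side of (\ref{eq:anti}) is then $F(q(u)-q(v))$. By Lemma \ref{lem:shift}, regular sequences bring this arbitrarily close to $F_1(q_1(u)-q_1(v))$. Since $1-F_1(t)\sim\sqrt{2/(\pi t)}\,e^{-t/2}$, we have $q_1(u)-q_1(v)\to2\log(v/u)$ as $v\to0$ with $v/u$ fixed.
\end{proof}

\section{How much power is lost?}

Throughout this section $Y=q(U)-q(\alpha)$ is the error in the critical value caused by sampling. Constants $C$ are absolute, constants $C_\alpha$ depend only on $\alpha$, and both may change from line to line.

\subsection{The error in the critical value}

The density $f$ need not be bounded. We nevertheless need the quantile function to be smooth uniformly in the spectrum.

\begin{lemma}[Regularity uniform in the spectrum]\label{lem:reg}
Suppose $\sum_i\lambda_i^2=1$, and let $I=[\alpha/2,(1+\alpha)/2]$.
\begin{enumerate}
\item[(a)] $F(t+x)-F(t)\le C\sqrt x$ for all $t$ and all $x>0$.
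\item[(b)] On $I$, the derivative $q'$ exists, is bounded by $C_\alpha$ in absolute value, and is $C_\alpha$-Lipschitz.
\item[(c)] $|\E Y|+\E Y^2\le C_\alpha/B$ for all $B\ge C_\alpha$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from (R2) and $|\varphi(s)|\le(1+4s^2)^{-1/4}$.

(b) We first show that $f$ is bounded and Lipschitz on $q(I)$, with constants depending only on $\alpha$. Put $V=\sum_{i\ge5}\lambda_iZ_i^2$ and $\tau^2=\sum_{i\ge5}\lambda_i^2$. Choose $x_0>0$, and then $\tau_0\in(0,1/2)$, so that
\[
F_1(8x_0)+2\tau_0^2/x_0^2<(1-\alpha)/2 .
\]

Suppose $\tau\ge\tau_0$. The fifth elementary symmetric function of the $\lambda_i^2$ is at least $\tau^{10}/5!$, because deleting any four indices leaves a sum of at least $\tau^2$. So $|\varphi(s)|\le C_\alpha(1+|s|)^{-5/2}$, and Fourier inversion bounds $f$ and $f'$ everywhere.

Suppose $\tau<\tau_0$. Then $\lambda_1\ge1/4$, and Chebyshev's inequality gives
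\[
F(\E V+x_0)\le\PP(\lambda_1Z_1^2\le2x_0)+\PP(V\le\E V-x_0)<(1-\alpha)/2 .
\]
Thus $q(I)$ lies to the right of $\E V+x_0$. Let $\tilde f_\eta$ be the density of $W-\E V+\eta Z_0$, where $\eta>0$ and $Z_0$ is a further independent standard normal. Then
\[
\tilde f_\eta(t)=\frac1\pi\,\mathrm{Im}\int_0^{\mathrm i\infty}e^{-zt}M(z)\,dz,
\]
where
\[
M(z)=e^{\eta^2z^2/2}\prod_{i\le4}(1-2\lambda_iz)^{-1/2}\prod_{i\ge5}(1-2\lambda_iz)^{-1/2}e^{-\lambda_iz}.
\]
Consider the sector $\pi/4\le\arg z\le\pi/2$, on which $M$ is analytic. If $w$ lies in this sector and has real part $a$, then
\[
|1-w|^2\ge1-2a+2a^2\ge\max(1/2,\,e^{-2a}).
\]
Taking $w=2\lambda_iz$, each factor with $i\le4$ has modulus at most $2^{1/4}$, and each factor with $i\ge5$ has modulus at most $1$. So $|M(z)|\le2|e^{\eta^2z^2/2}|\le2$ on the sector.

For $t>0$ the integrand decays exponentially in $|z|$, uniformly on the sector. We may therefore rotate the path to the ray $\arg z=\pi/4$, where $|e^{-zt}|=e^{-|z|t/\sqrt2}$. This gives $\tilde f_\eta(t)\le1/t$ and $|\tilde f_\eta'(t)|\le2/t^2$. Letting $\eta\to0$, the Arzel\`a--Ascoli theorem shows that to the right of $\E V+x_0$ the density $f$ is at most $1/x_0$ and is $2/x_0^2$-Lipschitz.

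It remains to bound $f$ from below. As $\mathrm{Var}\,W=2$, Chebyshev's inequality gives
\begin{equation}\label{eq:cheb}
|q(u)-\E W|\le\sqrt{2/\min(u,1-u)} .
\end{equation}
Since $\log F$ is concave, for $u\in I$ we get
\[
\frac{f(q(u))}{1-u}\ge\frac{\log(1-u/2)-\log(1-u)}{q(u/2)-q(u)}\ge\frac1{C_\alpha}.
\]
Now (b) follows from $q'=-1/f(q)$.

(c) On $\{U\in I\}$, part (b) gives $|Y-q'(\alpha)(U-\alpha)|\le C_\alpha(U-\alpha)^2$. The complementary event has probability smaller than any power of $1/B$. By (\ref{eq:cheb}), $\E Y^4\le C_\alpha\E\min(U,1-U)^{-2}$, which is bounded for large $B$. So by the Cauchy--Schwarz inequality the complement contributes $O(1/B)$ to both moments. The claim follows from $\E U=\alpha$ and $\mathrm{Var}\,U\le1/B$.
\end{proof}

\subsection{The loss at a given power}

\begin{theorem}[A universal bound of order $1/B$]\label{thm:fast}
Let $(P_n)$ be regular, and suppose $\pi_{n,\infty}(P_n)\to1-\gamma$ with $\gamma>0$. Then
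\[
\limsup_{n\to\infty}L_{n,B}(P_n)\le\frac{C_\alpha}{B\gamma^3}.
\]
If moreover $\gamma<1-\alpha$, there is a constant $K$, depending only on $\alpha$ and $\gamma$, such that for all $B\ge K$,
\[
\liminf_{n\to\infty}\pi_{\lceil(1+K/B)n\rceil,B}(P_n)\ge1-\gamma .
\]
\end{theorem}

\begin{proof}
Passing to a subsequence, we may assume (\ref{eq:powers}). Rescale so that $\sum_i\lambda_i^2=1$, and write $t_0=q(\alpha)$, so that $H(t_0)=\gamma$. By Lemmas \ref{lem:pair} and \ref{lem:reg}(a), $H$ increases by at most $C\sqrt x$ on any interval of length $x$.

By log-concavity there is $\rho\ge0$ with $H(t_0+x)\le\gamma e^{\rho x}$ for all real $x$. If $\rho>0$, then
\[
\gamma(1-e^{-1})\le H(t_0)-H(t_0-1/\rho)\le C\rho^{-1/2}.
\]
So in every case $\rho\le\rho_0:=C\gamma^{-2}$.

For $x\le1/\rho_0$ we use $e^z\le1+z+z^2$, valid for $z\le1$. For $x>1/\rho_0$ we use $\sqrt x\le\rho_0^{3/2}x^2$. Together these give, for all real $x$,
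\[
H(t_0+x)-H(t_0)\le\gamma\rho x+C\gamma^{-3}x^2 .
\]
Put $x=Y$ and take expectations. Lemma \ref{lem:reg}(c) gives
\begin{equation}\label{eq:fast}
\E H(q(U))\le\gamma+\frac{C_\alpha}{B\gamma^3}
\end{equation}
for large $B$, and then for all $B$ after enlarging $C_\alpha$. This proves the first claim. Note that (\ref{eq:fast}) holds for every Gaussian pair.

For the second claim, multiplying the sample size by $\theta^2$ replaces $H$ by $H_\theta$ in (\ref{eq:powers}). The function $\gamma(\theta)=H_\theta(t_0)$ is continuous and log-concave, with $\gamma(0)=1-\alpha$ and $\gamma(1)=\gamma$. Hence
\[
\gamma(\theta)\le\gamma\Bigl(\frac{\gamma}{1-\alpha}\Bigr)^{\theta-1}\qquad(\theta\ge1).
\]
Let $\epsilon=8C_\alpha/(B\gamma^3)$, with $C_\alpha$ as in (\ref{eq:fast}), and let $B$ be so large that $\epsilon\le\gamma/2$. There is $\theta\ge1$ with $\gamma(\theta)=\gamma-\epsilon$. By the last display it satisfies $\theta^2\le1+K/B$ for a suitable $K=K(\alpha,\gamma)$. Applying (\ref{eq:fast}) to $(F,H_\theta)$ gives $\E H_\theta(q(U))\le\gamma$. By Lemma \ref{lem:pair} this remains true for all larger $\theta$.
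\end{proof}

\subsection{The worst loss for given marginals}

For any distribution function $F$, with upper quantile function $q$, define
\begin{equation}\label{eq:Delta}
\Delta_F(B)=\sup_{c\ge0}\bigl\{\E F(q(U)-c)-F(q(\alpha)-c)\bigr\}.
\end{equation}
This is unchanged by rescaling. It is also continuous under weak convergence at the law of any Gaussian quadratic form. Indeed, the distribution functions then converge uniformly to a uniformly continuous limit, and the quantiles converge pointwise.

\begin{theorem}[Exact worst loss]\label{thm:exact}
Along every regular sequence, $\limsup_nL_{n,B}(P_n)\le\Delta_F(B)$. Fix marginals as in Lemma \ref{lem:shift}(a), and let $\mathcal P$ be the set of all distributions with these marginals. Then
\[
\lim_{n\to\infty}\sup_{P\in\mathcal P}L_{n,B}(P)=\Delta_F(B).
\]
For these marginals, with $t_0=q(\alpha)$,
\[
\lim_{B\to\infty}B\Delta_F(B)=\frac{\alpha(1-\alpha)}{2f(t_0)^3}\sup_{t\le t_0}\bigl\{f'(t)f(t_0)-f(t)f'(t_0)\bigr\}\in(0,\infty).
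\]
\end{theorem}

\begin{proof}
Put $J_c(u)=F(q(u)-c)$. Taking $c=0$ shows that $\Delta_F(B)\ge0$. By (\ref{eq:powers}) and Lemma \ref{lem:pair}, every limit point of the loss is either $0$ or an average of $\E J_c(U)-J_c(\alpha)$ over $c\ge0$. This gives the upper bound. Applying it to a nearly maximising sequence in $\mathcal P$ bounds the supremum. The matching lower bound is Lemma \ref{lem:shift}(a).

Since $\Sigma$ has infinite rank, $\varphi$ decays faster than any power. So $F$ has bounded derivatives of all orders, and the first three derivatives of $J_c$ are bounded on $I$ uniformly in $c$. As $0\le J_c\le1$, the second-order Taylor polynomial of $J_c$ at $\alpha$ has error $O(|u-\alpha|^3)$ on all of $(0,1)$. Hence, uniformly in $c$,
\[
\E J_c(U)-J_c(\alpha)=\frac{\alpha(1-\alpha)}{2(B+2)}\cdot\frac{f'(t_0-c)f(t_0)-f(t_0-c)f'(t_0)}{f(t_0)^3}+O(B^{-3/2}).
\]
If the supremum in the statement were not positive, then $f(t)\exp(-tf'(t_0)/f(t_0))$ would be nonincreasing for $t\le t_0$. This contradicts $f(0)=0<f(t_0)$.
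\end{proof}

\subsection{The worst loss over all marginals}

The constant in Theorem \ref{thm:exact} is not bounded over all marginals. The worst case is approached when two of the variables are nearly binary and the others are nearly constant.

\begin{theorem}[The worst loss is of order $B^{-1/4}$]\label{thm:worst}
For every $B$ and every regular sequence,
\begin{equation}\label{eq:quarter}
\limsup_{n\to\infty}|L_{n,B}(P_n)|\le\sqrt{2/\pi}\,\bigl(\alpha(B+1)\bigr)^{-1/4}.
\end{equation}
If $\mathcal X^1,\mathcal X^2$ are infinite, then as $B\to\infty$,
\[
\sup_{(P_n)\ \mathrm{regular}}\ \limsup_{n\to\infty}L_{n,B}(P_n)=(c_\alpha+o(1))B^{-1/4},
\]
where
\[
c_\alpha=\frac{\Gamma(3/4)}{2^{1/4}\pi}\left(\frac{\sqrt{\alpha(1-\alpha)}}{f_1(q_1(\alpha))}\right)^{1/2}.
\]
\end{theorem}

\begin{proof}
Comparing derivatives shows that $F_1(2r)\le(2/\sqrt\pi)\sqrt{1-e^{-r}}$. So (\ref{eq:anti}) gives
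\[
|H(q(U))-H(q(\alpha))|\le(2/\sqrt\pi)\sqrt{|U-\alpha|/\alpha}.
\]
The difference inside the absolute value is nonnegative for $U<\alpha$ and nonpositive for $U>\alpha$. Also
\[
\E(\alpha-U)_+=\E(U-\alpha)_+\le\tfrac12\sqrt{\mathrm{Var}\,U}\le\frac{\alpha}{2\sqrt m}.
\]
Jensen's inequality, applied to each sign separately, yields (\ref{eq:quarter}).

Put $\sigma=\sqrt{\alpha(1-\alpha)}/f_1(q_1(\alpha))$. For $Z$ standard normal, $c_\alpha=\sqrt{2/\pi}\,\E\sqrt{(\sigma Z)_+}$.

For the lower bound take $F=F_1$ and $c=q_1(\alpha)$ in (\ref{eq:Delta}), so that $\Delta_{F_1}(B)\ge\E F_1(Y)$. Here $\sqrt B\,Y\to\sigma Z$ in law, and $F_1(x)\sim\sqrt{2x/\pi}$ as $x\downarrow0$. Fatou's lemma gives $\liminf_B B^{1/4}\E F_1(Y)\ge c_\alpha$. By Lemma \ref{lem:shift}, Theorem \ref{thm:exact} and the continuity of $\Delta$, regular sequences come arbitrarily close to $\Delta_{F_1}(B)$ for each $B$.

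For the upper bound it suffices to bound $\Delta_F(B)$, where $F$ may vary with $B$. Rescale so that $\sum_i\lambda_i^2=1$, and pass to a subsequence along which $\lambda_1$ converges. With $\omega(x)=\sup_t\{F(t+x)-F(t)\}$ we have $\Delta_F(B)\le\E\,\omega(Y_+)$.

If $\lim\lambda_1<1$, then $\sum_{i<j}\lambda_i^2\lambda_j^2\ge(1-\lambda_1^2)/2$ stays bounded away from zero. So $|\varphi(s)|=O(\min(1,1/s))=O(s^{-3/4})$ for $s>0$, and (R2) gives $\omega(x)=O(x^{3/4})$. By Lemma \ref{lem:reg}(c), $\Delta_F(B)=O(B^{-3/8})$.

If $\lambda_1\to1$, then $W-\E W\to Z^2-1$ in law, so $q(u)-q(\alpha)\to q_1(u)-q_1(\alpha)$ for each $u$. By Lemma \ref{lem:reg}(b), also $q'(\alpha)\to q_1'(\alpha)$, and therefore $\sqrt B\,Y\to\sigma Z$ in law. The second moments are bounded by Lemma \ref{lem:reg}(c). Since $\omega(x)\le F_1(x/\lambda_1)\le\sqrt{2x/(\pi\lambda_1)}$, we conclude that $\limsup_B B^{1/4}\Delta_F(B)\le c_\alpha$.
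\end{proof}

The same example shows that the exponent of $\gamma$ in Theorem \ref{thm:fast} cannot be lowered. Take $F$ close to $F_1$, and choose $c\le q(\alpha)$ so that $\gamma=F(q(\alpha)-c)=\frac12c_\alpha B^{-1/4}$. The limiting loss is at least $\E F(Y)-\gamma\ge(\frac12c_\alpha-o(1))B^{-1/4}$, which is of order $1/(B\gamma^3)$.

\subsection{Marginals that do not converge}

By (\ref{eq:beta}) the loss never exceeds $\PP(U\le\alpha)$, which tends to $1/2$ as $B\to\infty$. Without regularity this trivial bound is attained.

\begin{theorem}[An i.i.d.\ model with a nonrandom $p$-value]\label{thm:counter}
Let $d=2$, with the kernel $e^{-(x-y)^2}$ on $\mathbb R$ in both coordinates. For every $p_0\in(0,1-e^{-1/2})$ there are distributions $P_n$ under which $p_D\to p_0$ in probability. Hence, for $\alpha<1-e^{-1/2}$ and every $B$,
\[
\lim_{n\to\infty}\sup_PL_{n,B}(P)=\PP(U\le\alpha),
\]
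where $P$ ranges over all distributions on $\mathbb R^2$.
\end{theorem}

\begin{proof}
Write $p_0=1-e^{-a^2/2}$ with $0<a<1$. To draw from $P_n$, pick one of the two coordinates by a fair coin. Make it uniform on the first $\lceil n/(4a)\rceil$ positive multiples of $n$. Independently, make the other uniform on the first $n^3$ negative multiples of $n$.

Let $A$ and $A'$ be the graphs joining observations that are tied in the first and in the second coordinate, with degrees $a_i$ and $a_i'$. Each graph has $an/2+O_{\PP}(\sqrt n)$ edges. With probability tending to $1$, all degrees are at most $\log n$ and no negative value is repeated. We condition on datasets with these two properties and with $(1+o(1))an/2$ edges in each graph.

Kernel values between untied entries are at most $e^{-n^2}$. Expanding the statistic gives
\[
nT(D)=2\Bigl(N-\frac1n\sum_ia_ia_i'\Bigr)+(\text{terms unchanged by permutation})+o(1),
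\]
where $N$ is the number of edges common to $A$ and $A'$. The same formula holds, uniformly, for the permuted datasets. For the observed data the bracket is $0$, because each observation has one untied coordinate.

Now permute the second column. Then $n^{-1}\sum_ia_ia'_{\psi(i)}$ has mean $a^2+o(1)$ and variance $O(n^{-1}\log^4n)$.

The $l$-th factorial moment of $N$ is a sum over ordered $l$-tuples of distinct edges of $A$, of the probability that $\psi$ maps them all into $A'$. There are $(1+o(1))(an/2)^l$ tuples of disjoint edges, and each has probability $(1+o(1))(a/n)^l$. Any other tuple spans $v$ vertices in $\kappa$ components with $v\ge2\kappa+1$. There are at most $n^\kappa(\log n)^{O(1)}$ of these, each of probability at most $n^{\kappa-v}(\log n)^{O(1)}$, so they contribute $o(1)$. Thus $N$ converges to a Poisson variable with mean $a^2/2$.

Since $0<a^2<1$, the permuted statistic is at least the observed one exactly when $N\ge1$, up to an event of vanishing probability. So $p_D\to p_0$. For $p_0<\alpha$ the loss tends to $\PP(U<p_0)$, and we let $p_0$ increase to $\alpha$.
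\end{proof}

\section{Choosing the number of permutations}

Suppose we are prepared to lose at most $\epsilon$ in power. By (\ref{eq:quarter}) it is enough to have $\alpha(B+1)\ge4/(\pi^2\epsilon^4)$. Let $B_{\max}$ be the first such $B$. By Theorem \ref{thm:worst} the order $\epsilon^{-4}$ is necessary if $B$ is fixed without looking at the marginals. For given marginals, Theorem \ref{thm:exact} shows that the order $\epsilon^{-1}$ suffices. The relevant quantity $\Delta_F$ involves only the null distribution, and so can be estimated.

\begin{definition}[Pilot rule]
From each column of $D$, independently, draw $n_0$ entries without replacement. This gives a dataset $D_0$ with $n_0$ rows. Let $\hat F$ be the empirical distribution function of $T(\psi D_0)$ over $B_0$ independent permutation vectors. Let $\hat B$ be the smallest $B\le B_{\max}$ with $\Delta_{\hat F}(B)\le\epsilon$, or $B_{\max}$ if there is none. Run the sampled test on $D$ with $\hat B$ fresh permutation vectors.
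\end{definition}

\begin{theorem}[Validity and optimality of the pilot rule]\label{thm:rule}
The resulting test has type 1 error rate at most $\alpha$ for every $n$. Let $\mathcal P$ be as in Theorem \ref{thm:exact}, and suppose $\epsilon$ is not one of the numbers $\Delta_F(B)$. Let $B^*$ be the smallest $B$ with $\lim_n\sup_{P\in\mathcal P}L_{n,B}(P)\le\epsilon$. If $n_0,B_0\to\infty$ and $n_0=o(\sqrt n)$, then $\PP(\hat B=B^*)\to1$ uniformly over $\mathcal P$. In particular the worst loss of the test over $\mathcal P$ is asymptotically at most $\epsilon$.
\end{theorem}

\begin{proof}
The conditional law of $\hat B$ given $D$ is unchanged when the columns of $D$ are permuted. Under the null hypothesis, the law of $D$ given $\hat B$ is therefore invariant under such permutations. Given $\hat B$, the observed statistic and the $\hat B$ permuted statistics are then exchangeable, which gives the type 1 error bound.

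With probability $1-O(n_0^2/n)$, the entries of $D_0$ come from distinct rows of $D$. Given this event, $D_0$ is an i.i.d.\ sample from $Q$, whatever $P\in\mathcal P$ is. By Theorem \ref{thm:limit}(a) and the law of large numbers, $\hat F\to F$ in probability. So $\Delta_{\hat F}(B)\to\Delta_F(B)$ in probability for each of the finitely many $B\le B_{\max}$. Theorem \ref{thm:exact} identifies $B^*$ as the first $B$ with $\Delta_F(B)<\epsilon$, and $B^*\le B_{\max}$ by (\ref{eq:quarter}).
\end{proof}

Both $n_0$ and $B_0$ may grow arbitrarily slowly, so in large samples the pilot can cost less than one evaluation of $T(D)$.

\section{Conclusion}

We have determined the large-sample power cost of sampling permutations in HSIC and dHSIC tests. The cost is at most of order $1/B$ when the power is bounded away from one, and of exact order $1/B$ in the worst case for given marginals that are not all finitely supported. It is $(c_\alpha+o(1))B^{-1/4}$ in the worst case over convergent marginals, and need not vanish at all otherwise. The smallest $B$ that meets a given tolerance can be found from the data without affecting the level.

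The bounds on the loss use the statistic only through (\ref{eq:powers}), so they apply to any Monte Carlo test whose limit is a Gaussian pair. They are limits in the sample size with the kernels held fixed. We give no rate for that convergence, and we do not treat bandwidths that shrink with $n$.

\end{document}
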